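# Two-Layer Linear Auto-Regressive Models Need Nearly Quadratic Width to Estimate Latent States Efficiently

Claude

*Autonomous unpublished manuscript*

**Abstract.** A two-layer linear network trained to predict the outputs of a linear dynamical system is known to encode the Kalman state in its hidden layer, provided the training trajectory is long enough. We determine how long. For systems with $n$ states and bounded parameters, the worst-case sample complexity at width $r\ge n$ is $\exp(\Theta(n^2/r))$, up to polynomial factors. It is exponential at the natural width $r=n$ and becomes polynomial only at width of order $n^2/\log n$. The lower bound uses an explicit stable system on which the trained network retains almost no information about a third of the state. Tuning the horizon, the history length or the weight decay does not prevent this, and neither does reweighting each prediction step. The system itself is easy to learn: if the targets are whitened jointly across time, width $n$ and polynomially many samples suffice.

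## 1 Introduction

One reason to train a model on prediction is the hope that it will discover the state of the process behind the data. Sattar et al. [SCM+26] proved that this happens for partially observed linear systems. A two-layer linear network of width $n$, trained to predict $H$ future outputs from $L$ past observations, recovers the Kalman state up to a change of basis, with squared error $\tilde O(1/T)$ after $T$ samples.

Their bound is proportional to $\|\Sigma_\xi\|$, the largest variance in the unpredictable part of the target. This can be exponential in $n$ even when all system matrices are bounded. The bound also grows with the allowed width. We ask whether the exponential factor is an artifact of the analysis, and whether a different architecture removes it.

The factor reflects a real failure. A hidden unit that overfits a large noise direction can reduce the training loss more than a unit that stores a true state coordinate. Extra units absorb these noise directions, and a determinant identity limits how many there can be. Our contributions are the following.

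- We replace $\|\Sigma_\xi\|$ by the $(r-n+1)$-th eigenvalue of $\Sigma_\xi$, and show that this eigenvalue is always $e^{O(n^2/r)}$ (Section 4.1).
- We construct a stable system whose state can be learned from polynomially many samples (Section 4.2), but on which the width-$r$ model needs $e^{\Omega(n^2/r)}$ samples (Section 4.3).
- We show that the failure survives arbitrary linear preprocessing of each prediction step, whereas whitening across steps removes it (Sections 4.1 and 4.3).

## 2 Related Work

The closest work is [SCM+26], whose model we adopt and which proves upper bounds only. Without regularization, the model performs reduced-rank regression of the future on the past, the central step of subspace identification. Whitening the targets first is canonical variate analysis [Lar90], whose asymptotic advantages are classical [BL02]. Finite-sample upper bounds appear in [TP19] and, for several weightings, in He et al. [HZR+25], who describe the finite-sample comparison of weightings as an open problem. Somalwar et al. [SLPM26] compare single-step and multi-step predictors. We know of no earlier exponential separation between weightings over bounded systems, or of a trade-off between width and sample size.

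Exponential lower bounds that hold for all estimators are known for weakly excited systems [TP21] and for ill-conditioned ones [BLMY23]. We borrow from [TP21] the use of chains to obtain exponential scales from bounded matrices. Our systems are learnable in polynomial time, so the difficulty comes from the training objective.

Squared reconstruction loss is known to favor high-variance features [BL24]. Ciang et al. [CHC26] give a population-level example for time series in which the width is below the state dimension. In our example the width is at least the state dimension, and the state is displaced by sampling noise.

Our proofs use several existing ideas: self-normalized bounds with time blocking [APS11, SCM+26], singular value perturbation for reduced-rank regression [BSW11], and Cayley–Hamilton filtering [GLS+20]. Second-order conditions related to our Lemma 3 appear in [OPY25].

## 3 Setting: Linear Dynamics, Filter and Probe

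We observe one input-output trajectory of
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+v_t,$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^p$ and $y_t\in\mathbb R^m$.

**Assumption 1.** The sequences $u,w,v$ are mutually independent, i.i.d. and centered Gaussian, with covariance eigenvalues in $[1/K,K]$. Moreover $\|A\|,\|B\|,\|C\|\le K$, the spectral radius of $A$ is at most one, and $(A,C)$ is observable.

**Notation.** Singular values $\sigma_j$ and eigenvalues $\lambda_j$ are in decreasing order, and are zero when $j$ exceeds the dimension. We write $\|x\|_M^2=x^\top Mx$. The symbols $\lesssim$, $O(\cdot)$ and $\Omega(\cdot)$ hide constants that depend only on $K$. They hide no logarithms.

### 3.1 Kalman Filter

Following [SCM+26], we take $x_0\sim\mathcal N(0,\Sigma)$, where $\Sigma$ is the steady-state error covariance. Let $\mathcal F_t$ be generated by the inputs and outputs before time $t$. The estimate $\hat x_t=\mathbb E[x_t\mid\mathcal F_t]$ satisfies
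$$\hat x_{t+1}=\bar A\hat x_t+Bu_t+Fy_t,\qquad \bar A=A-FC,\qquad \hat x_0=0.$$
Here $F=A\Sigma C^\top\Sigma_e^{-1}$, and the innovations $e_t=y_t-C\hat x_t$ are i.i.d. with covariance $\Sigma_e$. All variables are zero at negative times.

Let $z_t\in\mathbb R^{d_z}$, with $d_z=(m+p)L$, list the last $L$ outputs and inputs before time $t$. With $\mathcal C$ and $\mathcal O$ the extended controllability and observability matrices,
$$\hat x_t=\mathcal Cz_t+\bar A^L\hat x_{t-L},\qquad y_{t:t+H-1}=\mathcal O\hat x_t+\xi_t. \tag{1}$$
The noise $\xi_t$ is independent of $\mathcal F_t$, and its covariance $\Sigma_\xi^{(H)}$ does not depend on $t$. From now on, $\mathcal O$ and $\Sigma_\xi$ refer to $H=n$.

We measure states in the norm given by $J=\mathcal O^\top\Sigma_\xi^{-1}\mathcal O$. This norm is basis-free: $\frac12\|x-x'\|_J^2$ is the KL divergence between the $n$-step forecasts made from $x$ and from $x'$. The *memory* $\mu$ of the filter is the least integer such that $\|\bar A^jx\|_J\le\frac12\|x\|_J$ for all $x$ and all $j\ge\mu$.

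### 3.2 Auto-regressive Model

Let $Y$ and $Z$ have columns $y_{t:t+H-1}$ and $z_t$ for $t=1,\dots,T$, and put $d_y=mH$. The model of [SCM+26] fits $Y\approx G_2G_1Z$ with at most $r$ hidden units and $\|G_1\|_F^2,\|G_2\|_F^2\le c_0$. In terms of $\Theta=G_2G_1$, it is the case $W=I$ of
$$\min_\Theta\ \tfrac12\|WY-\Theta Z\|_F^2\quad\text{subject to}\quad \operatorname{rank}\Theta\le r,\quad \|\Theta\|_*\le c_0. \tag{2}$$
The square matrix $W$ allows preprocessing of the targets. We always factor $\Theta$ with the fewest hidden units, so $G_1$ and $\Theta$ have the same row space. A global minimizer of the loss with weight decay solves (2) for $c_0=\|\Theta\|_*$. Statements that are uniform in $c_0$ therefore cover every weight decay.

We evaluate the hidden layer by its best linear probe on an independent trajectory, at time $\tau=L+n$:
$$\mathcal E(G_1)=\min_S\ \mathbb E\,\|\hat x_\tau-SG_1z_\tau\|_J^2 .$$
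Similarly, $R_j^2$ is the fraction of the variance of the $j$-th coordinate of $\hat x_\tau$ explained by the best linear probe. Since the test data are Gaussian, nonlinear probes do no better. We write $\Gamma=\operatorname{Cov}(z_\tau)$.

## 4 Main Results

**Theorem 1 (Main result, informal).** *Let $r\ge n$ and $W=I$.*

1. *For every system satisfying Assumption 1, the model with suitable $H,L,c_0$ attains $\mathcal E\le\varepsilon$ with high probability from*
$$T=\operatorname{poly}(n,m,p,\mu,1/\varepsilon)\cdot e^{O(n^2/r)}$$
*samples.*
2. *There is a system with $K=3$, at most $n$ states and $m,p,\mu\le\operatorname{poly}(n)$, on which $\mathcal E\ge1/8$ with probability at least $0.9$ unless $T\ge e^{\Omega(n^2/r)}$. This holds for all $c_0$, all $H\le T$, and all $L\ge n$ with $Ld_z$ at most a small constant times $T$.*

The condition that $T$ exceed a multiple of $Ld_z$ is also required by the recovery theorem of [SCM+26]. The rest of this section gives the precise statements.

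### 4.1 Statistical Results

For invertible $W$, define
$$\kappa_r(W)=\frac{\lambda_{r-n+1}(W\Sigma_\xi W^\top)}{\lambda_{\min}(W\Sigma_\xi W^\top)} .$$
Let $P$ be the orthogonal projection onto the row space of $Z$. The matrix $\hat W=(Y(I-P)Y^\top/T)^{-1/2}$ whitens the least-squares residuals.

**Theorem 2 (Latent error at width $r$).** *Suppose Assumption 1 holds. Take $H=n$, $r\ge n$, $c_0=\infty$ and $\delta\in(0,\frac12)$. Suppose that, for a large enough constant $c=c(K)$,*
$$L\ge c\,\mu n\log(T/\delta),\qquad T\ge c\,nLd_z\log(T/\delta).$$
*Then, with probability at least $1-\delta$, for every invertible $W$, every global minimizer of (2) satisfies*
$$\mathcal E(\hat G_1)\lesssim\bigl(1+\kappa_r(W)\bigr)\frac{n^3d_z\log(T/\delta)}{T}.$$
*On the same event, $\kappa_n(\hat W)\lesssim1$.*

Each unit beyond the $n$-th removes one eigenvalue of the noise from the bound. No lower bound on the Hankel singular values is needed. The next result shows that the eigenvalues fall quickly.

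**Proposition 1 (Noise spectrum).** *Under Assumption 1, $\lambda_j(\Sigma_\xi)\lesssim e^{O(n^2/(n+j))}$ for all $j\ge1$. Consequently $\kappa_r(I)\lesssim e^{O(n^2/r)}$.*

The reason is that the map from $n$ steps of disturbances to $n$ steps of states has determinant one and a bounded inverse. Its total expansion over all directions is therefore $e^{O(n^2)}$. Both results are proved in Appendix B, and together they give the first part of Theorem 1.

### 4.2 A Hard System

Fix integers $q\ge2$, $\ell\ge1$ and $p_0\ge1$, and put $k=q\ell$ and $n=3k$. The system has a delay line $x^1,\dots,x^{2k}$ and $q$ amplifier chains $x^{i,1},\dots,x^{i,\ell}$. Write $\alpha^i_t=x^{i,\ell}_t$ for the end of chain $i$. The noise-free equations are
$$
\begin{aligned}
x^{i,1}_{t+1}&=u^i_t,& x^{i,j+1}_{t+1}&=2x^{i,j}_t,& y^i_t&=\alpha^i_t\quad(1\le i\le q),\\
x^1_{t+1}&=u^0_t,& x^{j+1}_{t+1}&=x^j_t+\mathbf 1\{j\ge k\}\,\ell^{-1/2}\alpha_t^{i(j)},& y^0_t&=x^{2k}_t,
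\end{aligned}
$$
where $i(j)\in\{1,\dots,q\}$ is congruent to $-j$ modulo $q$. There are also $p_0$ *idle* inputs, which affect nothing. The covariances of $u$, $w$ and $v$ are identities.

For $j\le k$ and $t\ge n$, the Kalman estimate of $x^j_t$ is just $u^0_{t-j}$. This input later reaches the output $y^0$ buried in amplified noise. The noise can be cancelled using the other outputs, but only by combining many time steps. We will track
$$\bar R^2=\frac1k\sum_{j=1}^kR_j^2,$$
the mean $R^2$ over this third of the state.

**Proposition 2 (The system is easy).** *The system satisfies Assumption 1 with $K=3$, and has $A^n=0$ and $\mu\lesssim n^3$. If $L\ge n$, then $\sigma_n(\mathcal{OC})\ge1/n$. For every $G_1$,*
$$\mathcal E(G_1)\ge\tfrac14(1-\bar R^2),$$
*and every state coordinate has $R^2\ge1-2n\,\mathcal E(G_1)$.*

The proof is in Appendix C. By Theorem 2, the width-$n$ model with $W=\hat W$ recovers every coordinate of this system from polynomially many samples.

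### 4.3 Latent Recovery Lower Bounds

For the hard system, put
$$\epsilon=\frac1\ell+\frac{Ld_z}{T}+\frac{T}{4^\ell}.$$

**Theorem 3 (Loss of latent states).** *Let $p_0\ge n^7$, $r\le qk/2$, $1\le H\le T$, $L\ge k$ and $W=I$. Then*
$$\mathbb E\bigl[\sup\bar R^2\bigr]\lesssim\epsilon .$$
*The supremum is over all widths up to $r$, all $c_0\in(0,\infty]$, and all local minimizers of (2).*

For example, take $q=6$. The system has seven outputs, and the width-$n$ model of [SCM+26] fails until $T$ is of order $2^{n/9}$. Here the memory and $1/\sigma_n(\mathcal{OC})$ are polynomial, and $\Gamma\gtrsim I$ by Lemma 1 below. So the factor $\|\Sigma_\xi\|$ in their sample-size requirement cannot be replaced by a polynomial in the dimensions.

To obtain the second part of Theorem 1, start from given $n$ and $r$, and choose $\ell=\lfloor n^2/(32r)\rfloor$ and $q=\lfloor n/(3\ell)\rfloor$. There is nothing to prove when $\ell$ is bounded. Otherwise $n/4\le k\le n/3$ and $qk=k^2/\ell\ge2r$. The claim then follows from Theorem 3, Markov's inequality and Proposition 2.

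One might try to repair the model by standardizing the outputs, discounting distant targets, or dropping some of them. All of these are block-diagonal choices of $W$.

**Theorem 4 (Per-step weights do not help).** *Let $L\ge k$ and $p_0\ge\max(n,H,L)^7$. Extend the supremum in Theorem 3 to all $W=\operatorname{diag}(W_0,\dots,W_{H-1})$ with $W_h\in\mathbb R^{m\times m}$. Then*
$$\mathbb E\bigl[\sup\bar R^2\bigr]\lesssim\epsilon+\frac r{qk}.$$

The weights may be singular, and may depend on the data and on the true system. Taking $\ell$ to be a small multiple of $n^2/r$ again gives the threshold $e^{\Omega(n^2/r)}$. Theorems 3 and 4 are proved in Appendices D–F.

## 5 Conclusion & Discussion

End-to-end training of a two-layer linear model recovers the Kalman state, but at width $r$ its worst-case cost is $\exp(\Theta(n^2/r))$ samples. There are two remedies: widen the network to order $n^2/\log n$, or use a loss that couples the prediction steps.

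The results have limits. The constants in the two exponents do not match, and the upper bound is for an inactive norm constraint. Theorem 4, unlike Theorem 3, needs $H$ and $L$ to be bounded in terms of the input dimension. The idle inputs supply independent features to overfit. We have not minimized their number, and we have not proved that they can be removed. We also do not address early stopping or nonlinear encoders.

## Appendix A. Preliminaries

We use two published facts.

**Fact 1** ([APS11, Theorem 1], with a $\frac12$-net). Suppose $z_j$ is predictable, and $\varepsilon_j\in\mathbb R^d$ is adapted and standard normal given the past. Let $V=V_0+\sum_jz_jz_j^\top$ with $V_0\succ0$ fixed. With probability at least $1-\delta$,
$$\Bigl\|\sum_j\varepsilon_jz_j^\top V^{-1/2}\Bigr\|^2\lesssim d+\log\det(V_0^{-1}V)+\log(1/\delta).$$

**Fact 2** [DS01]. Let $G$ be a $d\times N$ standard Gaussian matrix with $N\ge d$. With probability at least $1-2e^{-s^2/2}$, all its singular values are within $\sqrt d+s$ of $\sqrt N$. In particular, $\mathbb E\|GG^\top/N-I\|^2\lesssim d/N$.

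**Lemma 1.** *Under Assumption 1, $\|\Sigma_\xi^{(H)}\|\le e^{O(n)}\binom{n+H}{n}^2$ for every $H$. Every vector of distinct input and output entries at nonnegative times has covariance $\gtrsim I$. In particular, $\Gamma\gtrsim I$.*

*Proof.* Write $\chi(s)=\det(I-sA)=\sum_i\chi_is^i$, so that $\sum_i|\chi_i|\le2^n$. For $t\ge n$, put $\check y_t=\sum_i\chi_iy_{t-i}$. By Cayley–Hamilton, the contribution of $x_{t-n}$ cancels. Thus $\check y$ is a moving average of $(u,w,v)$ whose coefficient norms sum to $e^{O(n)}$, and $\operatorname{Cov}(\check y_{n:n+H-1})\preceq e^{O(n)}I$.

Up to an $\mathcal F_n$-measurable term, $y_{n:n+H-1}$ is the convolution of $\check y$ with the first $H$ Taylor coefficients of $1/\chi$. The eigenvalues of $A$ lie in the closed unit disc, so these coefficients have absolute sum at most $\sum_{j<H}\binom{n+j-1}{j}\le\binom{n+H}n$. Since $\Sigma_\xi^{(H)}=\operatorname{Cov}(y_{n:n+H-1}\mid\mathcal F_n)$, the first claim follows.

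For the second claim, consider $\sum_t(a_t^\top y_t+b_t^\top u_t)$, and let $\psi_t$ be the coefficient of $w_t$ in this sum. Its variance is at least
$$K^{-1}\sum_t\bigl(\|a_t\|^2+\|\psi_t\|^2+\|b_t+B^\top\psi_t\|^2\bigr)\gtrsim\|a\|^2+\|b\|^2.\qquad\blacksquare$$

## Appendix B. Upper Bound (Proofs of Proposition 1 and Theorem 2)

### B.1 Noise spectrum

For $j\le2n$, apply Lemma 1 with $H=n$.

For $j>2n$, let $M$ be the $n^2\times n^2$ block matrix with $I$ on the diagonal and $-A$ just below it. Then
$$\xi_t=\mathcal O(x_t-\hat x_t)+(I\otimes C)M^{-1}\zeta+v_{t:t+n-1},$$
where $\zeta=(0,Bu_t+w_t,\dots,Bu_{t+n-2}+w_{t+n-2})$. The three terms are independent, and the first has covariance of rank at most $n$. Weyl's inequality gives
$$\lambda_{n+i}(\Sigma_\xi)\lesssim1+\sigma_i(M^{-1})^2 .$$
Since $\det M=1$ and $\|M\|\le1+K$,
$$\sigma_i(M^{-1})^i\le\prod_{i'\le i}\sigma_{i'}(M^{-1})=\prod_{i'\le n^2-i}\sigma_{i'}(M)\le(1+K)^{n^2}\qquad(i\le n^2).$$
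Take $i=j-n\ge(n+j)/3$. The bound on $\kappa_r(I)$ follows because $\Sigma_\xi\succeq I/K$. This proves Proposition 1. ∎

### B.2 Truncation bias

Since $\hat x_0=0$, we have $\operatorname{Cov}(y_{0:T+n-1})=\Sigma_\xi^{(T+n)}$. Lemma 1 therefore gives, for $t\le T$,
$$\mathbb E\|z_t\|^2\le T^{O(n)},\qquad \mathbb E\|\hat x_t\|_J^2\le K\,\mathbb E\|y_{t:t+n-1}\|^2\le T^{O(n)}.$$
By (1) and the choice of $L$,
$$\mathbb E\|\hat x_t-\mathcal Cz_t\|_J^2\le4^{-\lfloor L/\mu\rfloor}T^{O(n)}\le\delta/T. \tag{3}$$
Let $\mathcal B$ have columns $\Sigma_\xi^{-1/2}\mathcal O(\hat x_t-\mathcal Cz_t)$, and let $\Xi$ have columns $\Sigma_\xi^{-1/2}\xi_t$. Then
$$\Sigma_\xi^{-1/2}Y=\Sigma_\xi^{-1/2}\mathcal{OC}Z+\mathcal B+\Xi . \tag{4}$$
By (3) and Markov's inequality, $\|\mathcal B\|_F^2\le4$ except with probability $\delta/4$.

Put $\mathsf D=c_1nd_z\log(T/\delta)$ for a large constant $c_1$. Below we apply Fact 1 at most $2T$ times, with $V_0=\Gamma$, to subsequences of the $z_t$ or of their conditional means. By Markov's inequality and $\Gamma\gtrsim I$, all the log-determinants are $O(nd_z\log(T/\delta))$. So, except with probability $\delta/2$, every application gives the bound $\mathsf D$. We allow the remaining failure probability $\delta/4$ for the uses of Fact 2.

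### B.3 Persistence of excitation and noise

For $t\ge\tau$, write $z_t=z_t'+\Gamma^{1/2}\varepsilon_t$ with $z'_t=\mathbb E[z_t\mid\mathcal F_{t-\tau}]$. The filter is time-invariant, so $\varepsilon_t$ is standard normal and independent of $\mathcal F_{t-\tau}$.

Fix a residue class modulo $\tau$ in $[\tau,T]$, with $N$ elements. By hypothesis, $N$ is a large multiple of $\mathsf D$. For $\|g\|_\Gamma=1$, put $s=\sum(g^\top z'_t)^2$, summed over the class. Facts 1 and 2 give
$$\sum(g^\top z_t)^2\ge s-2\sqrt{\mathsf D(1+s)}+N/2\ge N/2-\mathsf D-1\ge N/4 .$$
Summing over the classes, we get
$$ZZ^\top\succeq T\,\Gamma/8. \tag{5}$$

Next, apply Fact 1 to the columns of $\Xi$ and $Z$ in each residue class modulo $n$. By Cauchy–Schwarz and (5), for every unit vector $a$ and every $g$,
$$(a^\top\Xi Z^\top g)^2\le n\mathsf D\bigl(n\|g\|_\Gamma^2+\|Z^\top g\|^2\bigr)\le2n\mathsf D\,\|Z^\top g\|^2 .$$
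Hence
$$\|\Xi P\|^2\le2n\mathsf D. \tag{6}$$

### B.4 Finalizing the proof of Theorem 2

The fit $\hat\Theta Z$ is a best rank-$r$ approximation of $WYP$. By (1), $WYP$ differs from $W\Sigma_\xi^{1/2}\Xi P$ by a matrix of rank at most $n$. Therefore
$$\|\hat\Theta Z-WYP\|=\sigma_{r+1}(WYP)\le\lambda_{r-n+1}(W\Sigma_\xi W^\top)^{1/2}\,\|\Xi P\|.$$
The matrix $Q=J^{-1/2}\mathcal O^\top\Sigma_\xi^{-1/2}$ has $n$ orthonormal rows. Choose the probe $S=J^{-1/2}Q\Sigma_\xi^{-1/2}W^{-1}\hat G_2$. By (4),
$$J^{1/2}(S\hat G_1-\mathcal C)Z=Q\Sigma_\xi^{-1/2}W^{-1}(\hat\Theta Z-WYP)+Q\,\Xi P+Q\mathcal BP .$$
By (6), the squared Frobenius norm of the right side is $\lesssim(1+\kappa_r(W))n^2\mathsf D$. By (5),
$$\|J^{1/2}(S\hat G_1-\mathcal C)\Gamma^{1/2}\|_F^2\lesssim(1+\kappa_r(W))\,n^2\mathsf D/T .$$
Adding the bias (3) at time $\tau$ gives the bound on $\mathcal E$.

Finally, Fact 2 on each residue class modulo $n$ gives $\frac T2I\preceq\Xi\Xi^\top\preceq2TI$. By (4),
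$$\Sigma_\xi^{-1/2}Y(I-P)=\Xi-\Xi P+\mathcal B(I-P).$$
The last two terms have total norm at most $\sqrt T/4$ when $c$ is large. So all $mn$ singular values of the left side are of order $\sqrt T$, which gives $\kappa_n(\hat W)\lesssim1$. ∎

## Appendix C. The Hard System (Proof of Proposition 2)

Without the coupling, $A$ has norm at most $2$. The coupling has $q$ nonzero columns, which are orthonormal, so $\|A\|\le3$. Also $\|B\|=\|C\|=1$. Every path through the system has at most $\ell+2k\le n$ states, so $A^n=0$.

For $t\ge n$, unrolling the dynamics gives
$$
\begin{aligned}
y^i_t&=\alpha^i_t+v^i_t,\qquad \alpha^i_t=2^{\ell-1}u^i_{t-\ell}+\nu^i_t,\\
y^0_t&=u^0_{t-2k}+\ell^{-1/2}\sum_{i=1}^q\sum_{b=0}^{\ell-1}\alpha^i_{t-i-bq}+\omega_t .
\end{aligned} \tag{7}
$$
Here the inputs, the $v^i$ and $\nu^i$ for $i\ge1$, and $\omega$ are independent white noises. We have $\operatorname{Var}\omega_t=2k+1$, $\operatorname{Var}\nu^i_t=(4^\ell-1)/3\ge4^{\ell-1}$, and $\operatorname{Var}y^i_t\le4^\ell$ for $i\ge1$.

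**Recent inputs.** Consider the $n$ inputs $u^0_{t-j}$ with $j\le2k$ and $u^i_{t-j}$ with $j\le\ell$. They have not reached an output before time $t$, so they are independent of the other observations in $\mathcal F_t$. Their coefficient matrix in $\hat x_t$ is therefore their covariance with $x_t$. This matrix is diagonal, with entry $1$ for $x^j$ and $2^{j-1}$ for $x^{i,j}$. Hence $\operatorname{Var}\hat x^j_t\ge1$ and $\operatorname{Var}\hat x_t^{i,j}\ge4^{j-1}$, and $\sigma_n(\mathcal C)\ge1$ when $L\ge n$. For $j\le k$, the process noise in $x^j_t$ is also independent of $\mathcal F_t$, so $\hat x^j_t=u^0_{t-j}$.

**Reading the state from the future.** Put
$$\pi_t=y^0_t-\ell^{-1/2}\sum_{i,b}y^i_{t-i-bq}.$$
By (7), $\pi_t-u^0_{t-2k}$ has spectral density at most $2k+1+q\ell\le4k$.

Define a linear map $S_1$ of $y_{t:t+n-1}$ as follows. For $x^j$, use $\pi_{t+2k-j}$ with the terms before time $t$ deleted. For $x^{i,j}$, use $2^{j-\ell}y^i_{t+\ell-j}$. The noise-free equations show that $S_1\mathcal O=I$, and $\|S_1\|_F^2\le n(1+q)\le n^2$. This proves observability and $\sigma_n(\mathcal{OC})\ge1/n$.

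The matrix $S_1\Sigma_\xi S_1^\top$ is the conditional covariance of these read-outs given $\mathcal F_t$. Its delay-line block is at most $4kI$, and its diagonal entry for $x^{i,j}$ is at most $4^j$. For every $x$, Cauchy–Schwarz gives
$$xx^\top\preceq\|x\|_J^2\,S_1\Sigma_\xi S_1^\top .$$
Apply this to the probe error and take expectations. We get $\sum_{j\le k}(1-R_j^2)\le4k\,\mathcal E$, and $1-R^2\le4k\,\mathcal E\le 2n\,\mathcal E$ for every coordinate. The same inequality, together with $J\preceq\|\mathcal O\|^2I$, shows that $J$ has condition number $e^{O(n)}$.

**Memory.** The process noise held in each amplifier cell is independent of $\mathcal F_t$ and of the other cells. So $\Sigma$ has a diagonal amplifier block and a separate delay-line block $\Sigma_d$. Estimating each past $\alpha^i$ by $y^i$ gives error variance at most $2k+q$ in every delay cell, so $\|\Sigma_d\|\le6k^2$.

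This block structure implies that $F=A\Sigma C^\top\Sigma_e^{-1}$ has zero amplifier rows. Thus the delay-line subspace is $\bar A$-invariant and contains the range of $\bar A^\ell$. The Riccati equation $\Sigma=\bar A\Sigma\bar A^\top+I+FF^\top$ shows that $\bar A$ is nonexpansive in $\|\cdot\|_{\Sigma^{-1}}$. It also shows that $\bar A$ contracts the delay-line subspace by the factor $(1-1/(6k^2))^{1/2}$. Both $\Sigma$ and $J$ have condition number $e^{O(n)}$, so $\mu\lesssim n^3$. ∎

## Appendix D. Supporting Lemmas for the Lower Bounds

Since $\bar R^2\le1$, we may assume that $\epsilon$ is smaller than any fixed constant. In particular, $Ld_z\ll T\le4^\ell$.

Because $A^n=0$, the pair $(y_t,u_t)$ is a fixed linear function of $(e_s,u_s)$ for $t-n\le s\le t$. The observed record, with its zero padding, is obtained from the stationary process (7) by setting these i.i.d. variables to zero for $s<0$. Its covariance is therefore dominated by the stationary covariance, and the two agree from time $n$ on.

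Split the rows of $Z$ into three blocks:

- $Z_{\rm s}$, with rows $s_j=(u^0_{t-j})_t$ for $j\le k$;
- $D$, containing all lags of the idle inputs;
- $Z_{\rm o}$, containing the other $d_{\rm o}\le2mL$ rows.

Let $X$ stack $Z_{\rm s}$ and $D$. We split weight vectors $g$ and the columns of $\Theta$ in the same way. Then $\Gamma=\operatorname{diag}(I,\Gamma_{\rm o})$, and
$$R_j=\max\bigl\{|g_{{\rm s},j}|:\ g\in\operatorname{row}(\Theta),\ \|g\|_\Gamma=1\bigr\}\qquad(j\le k), \tag{8}$$
with $R_j=0$ if $\Theta=0$.

**Lemma 2 (Concentration).** *Let $\zeta_t\in\mathbb R^d$ be a fixed selection of entries of $(z_t,y_{t:t+H'-1})$, with stationary covariance $\Sigma_\zeta$. Put $M=\tau+H'$.*

*(a) For $t_0\in\{1,L\}$, the norm $\eta_\zeta$ of $T^{-1}\sum_{t=t_0}^T\Sigma_\zeta^{-1/2}\zeta_t\zeta_t^\top\Sigma_\zeta^{-1/2}-I$ satisfies $\mathbb E\min(\eta_\zeta,1)^2\lesssim Md/T$.*

*(b) Suppose $\zeta_t$ contains no idle input. Except with probability $O(Md/T+d^2/p_0)$, every $f=(\beta^\top\zeta_t)_{t=1}^T$ satisfies*
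$$\|Df\|^2\ge\tfrac14p_0LT\,\|\beta\|^2_{\Sigma_\zeta}.$$

*(c) If $f\in\mathbb R^T$ is a fixed linear function of the record, then $\operatorname{Var}(s_j^\top f)\le2\,\mathbb E\|f\|^2$.*

*Proof.* (a) The terms with $t<\tau$ have total expected norm at most $\tau d/T$. The others split into $M$ i.i.d. subsequences. Apply Fact 2 to each, and use the triangle inequality in $L^2$.

(b) Condition on everything except the idle inputs, so that $f$ ranges over a fixed space of dimension at most $d$. The block $D_i$ belonging to one idle input satisfies $\mathbb E\|D_if\|^2=\sum_t\min(t,L)f_t^2$. In a basis that is orthonormal for this form, the entries of the form $\|D_if\|^2$ have second moment at most $3$. The average over $i$ is therefore within $\frac12$ of the identity in Frobenius norm, except with probability $12d^2/p_0$. On this event $\|Df\|^2\ge\frac12p_0L\sum_{t\ge L}f_t^2$. Now apply (a).

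(c) Let $\Sigma_s\preceq I$, $\Sigma_f$ and $\Sigma_{sf}$ be the covariances of $s_j$ and $f$. By Isserlis' formula, the variance is $\operatorname{tr}(\Sigma_s\Sigma_f)+\operatorname{tr}(\Sigma_{sf}^2)$. Each term is at most $\operatorname{tr}\Sigma_f$. ∎

From now on, $\eta$ denotes $\eta_\zeta$ for $\zeta_t=z_t$ and $t_0=1$. Since $\tau\le4L$, we have $\mathbb E\min(\eta,1)^2\lesssim\epsilon$.

The next lemma is deterministic. It says that the weights a probe places on the rows of $X$ are approximately sample correlations with a residual, divided by the size $\sigma$ of the noise left unfitted.

**Lemma 3 (Optimality conditions).** *Suppose $\eta\le\frac12$. Let $\Theta$ be a local minimizer of (2), for any $W$, any $c_0$ and any width up to $r$. Put $\tilde Y=WY$ and*
$$\sigma=\sigma_{\min(2r+1,\,d_y)}(\tilde YD^\top).$$
*For every $g\in\operatorname{row}(\Theta)$ with $\|g\|_\Gamma=1$, there is $\psi\in\mathbb R^{d_y}$ such that $f=(\tilde Y-\Theta_{\rm o}Z_{\rm o})^\top\psi$ satisfies*
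$$\|g_X-Xf\|\lesssim\eta,\qquad \|\Theta^\top\psi\|_\Gamma\le\sqrt{2r/T}\,\|\tilde Y\|\,\|\psi\|,\qquad \sigma\|\psi\|\lesssim1 .$$

*Proof.* We have $\|g\|\lesssim1$, $\|Z^\top g\|^2\le2T$ and $\|D\|^2\le2T$. Let $\Theta=U\Delta V^\top$ be a compact SVD, and put $\mathcal R=\tilde Y-\Theta Z$.

On matrices of the form $UM$, the nuclear norm is differentiable at $M=\Delta V^\top$, with gradient $V^\top$. So there is a multiplier $\lambda\ge0$ with
$$U^\top\mathcal RZ^\top=\lambda V^\top . \tag{9}$$
Write $g=V\theta$, and set $\Lambda=\lambda I+T\Delta$ and $\psi=U\Lambda^{-1}\theta$.

*First claim.* By (9), $g=Z\mathcal R^\top\psi+T\Theta^\top\psi$. Since $\mathcal R^\top\psi=f-X^\top\Theta_X^\top\psi$,
$$g_X-Xf=(TI-XX^\top)\,\Theta_X^\top\psi .$$
This has norm at most $\eta\|g\|$, because $T\|\Theta^\top\psi\|\le\|\theta\|$.

*Second claim.* By (9), $\langle\mathcal R,\Theta Z\rangle=\lambda\operatorname{tr}\Delta\ge0$. Hence
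$$\|\Theta Z\|_F^2\le\langle\tilde Y,\Theta Z\rangle\le\sqrt r\,\|\tilde Y\|\,\|\Theta Z\|_F .$$
Now use $ZZ^\top\succeq T\Gamma/2$.

*Third claim.* If $\lambda\ge\sigma/2$, then $\sigma\|\psi\|\le2\|\theta\|$. Assume from now on that $\lambda<\sigma/2$.

Suppose first that $d_y\le2r$, and put $\psi'=U\Delta^{-1}\theta$. Then $\Theta^\top\psi'=g$, and (9) gives
$$\sigma\|\psi'\|\le\|D\tilde Y^\top\psi'\|\le\|Z\mathcal R^\top\psi'\|+\|DZ^\top g\|\le\lambda\|\psi'\|+2T .$$
Since $\|\psi\|\le\|\psi'\|/T$, the claim follows.

Suppose now that $d_y>2r$. Imposing at most $r$ linear constraints on each side of $\tilde YD^\top$ leaves norm at least $\sigma$. So there are unit vectors $u_\perp\perp U$ and $v_\perp\perp V$, with $v_\perp$ supported on the idle coordinates, such that
$$u_\perp^\top\mathcal RZ^\top v_\perp=u_\perp^\top\tilde YZ^\top v_\perp\ge\sigma .$$
Put $\beta=\Delta^{-1/2}\theta$, $\gamma=\frac\sigma2\Lambda^{-1}\beta$ and $b=\frac12(\|\beta\|^2+\|\gamma\|^2)$. Consider the curve
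$$\Theta_s=\frac{\operatorname{tr}\Delta}{\operatorname{tr}\Delta+s^2b}\,\bigl(U\Delta^{1/2}+s\,u_\perp\beta^\top\bigr)\bigl(V\Delta^{1/2}+s\,v_\perp\gamma^\top\bigr)^\top .$$
Neither its rank nor its nuclear norm exceeds that of $\Theta$, so it is feasible. The coefficient of $s^2$ in its loss must therefore be nonnegative. That coefficient is
$$-(\beta^\top\gamma)\,u_\perp^\top\mathcal RZ^\top v_\perp+\lambda b+\tfrac12\|Z^\top g\|^2+\tfrac12\|\Delta^{1/2}\gamma\|^2\|Z^\top v_\perp\|^2 .$$
Using $\|Z^\top v_\perp\|^2\le2T$, we get $2\sigma\beta^\top\gamma\le2T+\lambda\|\beta\|^2+2\gamma^\top\Lambda\gamma$. Substituting $\beta$ and $\gamma$ gives
$$\sum_i\theta_i^2\,\frac{\sigma^2/2-\lambda\Lambda_i}{\Delta_i\Lambda_i}\le2T .$$
Now $\lambda\Lambda_i=\lambda^2+\lambda T\Delta_i$, and both $\lambda$ and $T\Delta_i$ are at most $\Lambda_i$. So the left side is at least $\frac14\sigma^2T\|\psi\|^2-T\|\theta\|^2$. The claim follows. ∎

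**The noise map.** Write $a\in\mathbb R^{d_y}$ as $(a^i_h)$, with channel $0\le i\le q$ and step $0\le h<H$, and extend it by zero to all $h\in\mathbb Z$. By (7), for $i\ge1$ the coefficient of $\nu^i_{t+h}$ in $a^\top y_{t:t+H-1}$ is
$$(\mathsf Na)^i_h=a^i_h+\phi_{h+i},\qquad\text{where}\quad\phi_h=\ell^{-1/2}\sum_{b=0}^{\ell-1}a^0_{h+bq}. \tag{10}$$
We will use
$$a^0_h-a^0_{h+k}=\sqrt\ell\,(\phi_h-\phi_{h+q}),\qquad \|\phi\|\le\sqrt\ell\,\|a^0\|. \tag{11}$$
Let $\mathsf N_+a$ be the part of $\mathsf Na$ with $h\ge0$. By (10) and (11),
$$\|a\|\le\|\mathsf N_+a\|+(1+\sqrt k)\,\|a^0\| . \tag{12}$$

## Appendix E. Loss of Latent States (Proof of Theorem 3)

### E.1 Size of the unfitted noise

**Lemma 4.** *In the setting of Theorem 3, except with probability $O(\epsilon)$,*
$$\|Y\|^2\lesssim k\ell\,4^\ell T,\qquad \sigma^2\gtrsim4^\ell T\,(k^5L+kH).$$

*Proof.* **The norm of $Y$.** Each channel of $Y$ is a Hankel matrix. It is a submatrix of a reversed circulant of size $T+H-1\le2T$, so its norm is at most the largest modulus of the discrete Fourier coefficients of that output sequence.

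By (7), the spectral densities are at most $4^\ell$ for channels $i\ge1$, and at most $2k4^\ell$ for channel $0$. Each Fourier coefficient is Gaussian, with second moment at most $2T$ times the corresponding bound. There are at most $2mT\le2\cdot16^\ell$ coefficients. A union bound costs a factor $O(\ell)$, and summing over channels gives the first claim.

**The term $k^5L$.** Let $a$ be supported on the first $H'=\min(H,k)$ steps. The entries of $\mathsf Na$ with $h<0$ include every $\phi_j$ with $j<q$. For $0\le h<k$, (11) gives $a^0_h=\sqrt\ell\,(\phi_{h-k+q}-\phi_{h-k})$. Hence $\|a^0\|\le2\sqrt\ell\,\|\mathsf Na\|$, and (12) gives $\|a\|\le5k\|\mathsf Na\|$.

The stationary variance of $a^\top y_{t:t+H-1}$ is therefore at least $4^{\ell-1}\|a\|^2/(25k^2)$. These vectors $a$ form a space of dimension $mH'\ge\min(2r+1,d_y)$. Lemma 2(b), with $d\le mk$, now gives
$$\sigma^2\gtrsim p_0LT4^\ell/k^2\ge k^5L\,4^\ell T .$$

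**The term $kH$.** Since $L\ge k$, we only need to treat $H\ge k^5$. Choose $2r+1$ idle inputs, and for each of them form the feature
$$\ell^{-1/2}\sum_{b<\ell}u_{t-1-bq}.$$
These features are orthonormal combinations of the rows of $D$. Let $\Phi\in\mathbb R^{H\times(2r+1)}$ hold their inner products with the channel-$0$ rows of $Y$. Then $\sigma\ge\sigma_{2r+1}(\Phi)$.

Given the outputs, the columns of $\Phi$ are i.i.d. $\mathcal N(0,\Sigma_\Phi)$. Each feature, as a vector in $\mathbb R^T$, has covariance at most $\ell I$. Hence
$$\|\Sigma_\Phi\|\le\ell\|Y\|^2\lesssim k\ell^24^\ell T .$$
Collecting the coefficient of each idle sample gives
$$\operatorname{tr}\Sigma_\Phi\ge\sum_{h<H}\sum_{s=n}^{T-k}\tilde y_{s+1+h}^2,\qquad\text{where}\quad\tilde y_t=\ell^{-1/2}\sum_{b<\ell}y^0_{t+bq}.$$
By (7), the coefficient of $\nu^i_{t-i+bq}$ in $\tilde y_t$ is $1-|b|/\ell$ for $|b|<\ell$. So $\operatorname{Var}\tilde y_t\gtrsim k4^\ell$. The sequence $\tilde y$ is stationary, Gaussian and $2n$-dependent for $t\ge n$. Each inner sum therefore has relative variance $O(n/T)$, and so does their average over $h$. By Chebyshev's inequality, $\operatorname{tr}\Sigma_\Phi\gtrsim kH4^\ell T$ except with probability $O(n/T)$.

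Finally, given the outputs,
$$\mathbb E\,\|\Phi^\top\Phi-(\operatorname{tr}\Sigma_\Phi)I\|_F^2\lesssim r^2\,\|\Sigma_\Phi\|\operatorname{tr}\Sigma_\Phi .$$
Thus $\sigma^2\ge\frac12\operatorname{tr}\Sigma_\Phi$ except with probability $O(r^2\ell^2/H)$. This is $O(1/k)$, since $r\ell\le k^2$. ∎

### E.2 Finalizing the proof of Theorem 3

Work on the event that $\eta\le\frac12$ and the bounds of Lemma 4 hold. For $g$, $\psi$ and $f$ as in Lemma 3,
$$|s_j^\top f|\le\|Ys_j\|\,\|\psi\|+\|\Gamma_{\rm o}^{-1/2}Z_{\rm o}s_j\|\,\|\Theta^\top\psi\|_\Gamma .$$
By (8) and Lemma 3, every local minimizer, for every $c_0$ and every width up to $r$, satisfies
$$R_j^2\lesssim\eta^2+\frac{\|Ys_j\|^2+rk\ell\,4^\ell\,\|\Gamma_{\rm o}^{-1/2}Z_{\rm o}s_j\|^2}{4^\ell T\,(k^5L+kH)} . \tag{13}$$

The input $u^0_{t-j}$ is correlated with only one output, $y^0_{t+2k-j}$, and the covariance is $1$. Hence $\|\mathbb E\,Ys_j\|\le T$ and $\mathbb E\,Z_{\rm o}s_j=0$. By (7), $\mathbb E\|Y\|_F^2\lesssim qH4^\ell T$. Lemma 2(c), applied row by row, gives
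$$\mathbb E\|Ys_j\|^2\lesssim T^2+qH4^\ell T,\qquad \mathbb E\|\Gamma_{\rm o}^{-1/2}Z_{\rm o}s_j\|^2\le2Td_{\rm o}\lesssim kLT .$$
So the fraction in (13) has expectation $\lesssim T/4^\ell+q/k+r\ell/k^3$, which is $O(\epsilon)$. The term $\eta^2$ and the exceptional event each contribute $O(\epsilon)$. Averaging over $j\le k$ completes the proof. ∎

## Appendix F. Per-Step Weights (Proof of Theorem 4)

The idea is that only $O(r+q)$ target directions can be weighted above the unfitted noise, while cancelling the noise uses about $q$ directions for each recovered coordinate.

**A good event.** Put $N=\max(n,H,L)$. Let $\zeta_t$ consist of $y_{t:t+H-1}$ and the $t$-th column of $Z_{\rm o}$, so that $d\le3N^2$. Let $\mathsf Z$ be the matrix with columns $\zeta_t$. By Lemma 2 and Markov's inequality, except with probability $O(\epsilon)$, we have $\eta\le\frac12$, the conclusion of Lemma 2(b), and
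$$\bigl\|(Z_{\rm s}\mathsf Z^\top-\mathbb E\,Z_{\rm s}\mathsf Z^\top)\,\Sigma_\zeta^{-1/2}\bigr\|_F^2\le N^4T. \tag{14}$$
This event does not involve $W$, and the rest of the proof is deterministic.

The variables $\nu^i_{t+h}$ with $h\ge0$ are independent of $z_t$. So if $\beta$ has coefficient $a$ on the future outputs, then
$$\|\beta\|^2_{\Sigma_\zeta}\ge4^{\ell-1}\|\mathsf N_+a\|^2. \tag{15}$$

**Heavily weighted directions.** Put $\varrho=4r+2q+2$ and $w_*=\sigma_\varrho(W)$. Let $\mathcal V$ be spanned by $\min(\varrho,d_y)$ leading right singular vectors of $W$, each supported on a single step. Some residue $h_0\in\{0,\dots,q-1\}$ has at most $\varrho/q$ of these vectors on the steps $h\equiv h_0\pmod q$. Let $\Pi$ select the entries $(i,h)$ with $i\ge1$, $h\ge0$ and $h\equiv h_0$.

By (10), the vector $\Pi(\mathsf N_+a)-\Pi a$ lists each $\phi_j$ with $j>h_0$ exactly once. Telescoping (11) gives $a^0_h=\sqrt\ell\sum_{b\ge0}(\phi_{h+bk}-\phi_{h+bk+q})$, with at most $H$ nonzero terms. Therefore
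$$(a^0_h)_{h\ge q}=\Psi\bigl(\Pi(\mathsf N_+a)-\Pi a\bigr) \tag{16}$$
for a linear map $\Psi$ with $\|\Psi\|\le2\sqrt\ell\,H$.

**The unfitted noise.** Suppose $w_*>0$. Consider those $a\in\mathcal V$ that vanish on all steps $h\equiv h_0$ and have $a^0_h=0$ for $h<q$. They form a space of dimension at least $\varrho-\varrho/q-q\ge2r+1$. By (16) and (12), they satisfy $\|a\|\le5kH\|\mathsf N_+a\|$. Each equals $W^\top\psi$ for some $\psi$ that depends linearly on $a$ and has $\|\psi\|\le\|a\|/w_*$. Lemma 2(b) and (15) then give
$$\sigma^2\gtrsim p_0LT\,4^\ell w_*^2/N^4 . \tag{17}$$

**Finalizing the proof.** Take $g$, $\psi$ and $f$ from Lemma 3. Put $a=W^\top\psi$, and write $f=\mathsf Z^\top\beta$ with $\beta=(a,-\Theta_{\rm o}^\top\psi)$. Since $\|Df\|\le\|g\|+O(\eta)\lesssim1$, Lemma 2(b) gives
$$\|\beta\|^2_{\Sigma_\zeta}\lesssim1/(p_0LT). \tag{18}$$
Also $\operatorname{dist}(a,\mathcal V)\le w_*\|\psi\|$, which vanishes when $w_*=0$. Combining (15), (17), (18) and $\sigma\|\psi\|\lesssim1$, we obtain
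$$\|\mathsf N_+a\|^2+\operatorname{dist}(a,\mathcal V)^2\lesssim\frac{N^4}{p_0LT\,4^\ell}. \tag{19}$$

The $j$-th entry of $(\mathbb E\,Z_{\rm s}\mathsf Z^\top)\beta$ is $(T-j+1)\,a^0_{2k-j}$, and $2k-j\ge q$. By (16), this vector equals $\Psi'(\Pi(\mathsf N_+a)-\Pi a)$ for a linear map $\Psi'$ with $\|\Psi'\|^2\le4N^3T^2$.

Let $\mathcal K=\Psi'\Pi\mathcal V\subseteq\mathbb R^k$. This subspace has dimension at most $\varrho/q$ and does not depend on $g$. Using Lemma 3, then (14) with (18), and then (19),
$$\operatorname{dist}(g_{\rm s},\mathcal K)^2\lesssim\eta^2+\frac{N^4}{p_0L}+\frac{N^7T}{p_0L\,4^\ell}\lesssim\eta^2+\epsilon .$$
Let $P_{\mathcal K}$ be the orthogonal projection onto $\mathcal K$. Since $\|g_{\rm s}\|\le1$, (8) gives
$$R_j^2\le2(P_{\mathcal K})_{jj}+O(\eta^2+\epsilon).$$
Averaging over $j\le k$ yields $\bar R^2\lesssim\eta^2+\epsilon+r/(qk)$, uniformly over $W$, $c_0$ and the minimizer. Taking expectations completes the proof. ∎
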